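# Random Reshuffling Stops in Optimal Time on Nonconvex Problems with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known complexity of random reshuffling (RR) on smooth nonconvex sums of $n$ functions is $\tilde{\mathcal O}(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$, which is never better than that of gradient descent. We determine the optimal complexity when the Hessians are Lipschitz and $n\le\varepsilon^{-2}$. With a constant step size, a stopping test on accumulated stochastic gradients returns an $\varepsilon$-stationary point with high probability after
$$\tilde{\mathcal O}(\varepsilon^{-3}+\sqrt n\,\varepsilon^{-5/2})$$
steps. This holds for unmodified RR if each sample loss depends on at most $1/\varepsilon$ linear features. It holds for all losses if the data are reshuffled whenever the test fails. No tail assumption is needed. With one small perturbation per test, the same rule also certifies approximate local minimality. We prove a matching lower bound for every data order and every sequence of step sizes at most $1/\mathsf L$, even when these are chosen with full knowledge of the problem. For $\varepsilon^{-1}\ll n\ll\varepsilon^{-2}$, RR is polynomially faster than both gradient descent and constant-step SGD with replacement. The main tool is a deterministic descent property that allows step sizes far above $1/(n\mathsf L)$.

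## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2, \tag{1}$$
with smooth, possibly nonconvex components. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. Random reshuffling performs the steps
$$x_{k+1}=x_k-\alpha\nabla f_{i_k}(x_k), \tag{2}$$
where each *epoch* of $n$ steps reads its indices from a fresh uniform permutation of $[n]$. Throughout, $k$ counts single steps, and hence component gradient evaluations.

Yu and Li [1] showed that the gradients accumulated during an epoch tell a single run of RR when to stop. Their test is triggered within $\tilde{\mathcal O}(n\varepsilon^{-2}+\sqrt n\varepsilon^{-3})$ steps. We ask how early such a test can correctly stop, and whether any other way of choosing samples and step sizes could finish earlier.

### 1.1 Related Works and Motivations

**Nonconvex complexity.** The bound of [1] matches the bounds in expectation of [2, 3]. The recent survey [4] lists it as the best nonconvex rate and lists no lower bound specific to RR. These analyses treat an epoch as one inexact gradient step, which requires $\alpha\lesssim1/(n\mathsf L)$. Koloskova et al. [5] allow larger steps at the price of a worse stochastic term. For convex problems, the restriction was removed in [6, 7].

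**Lipschitz Hessians.** Second-order smoothness improves the rates of RR on strongly convex problems [8, 9]. The two bias terms that govern our step size, $\alpha\mathsf L\sigma$ and $\rho n\alpha^2\sigma^2$, appear in the small-step analysis of [9]. For nonconvex SGD with independent, light-tailed noise, Fang, Lin and Zhang [10] proved an $\tilde{\mathcal O}(\varepsilon^{-7/2})$ bound and asked whether it is tight. Their rule returns the average iterate once the run has stayed long enough in a small ball. Our criterion combines that rule with the statistic of [1]. Variance reduction attains $\mathcal O(n+\sqrt n\varepsilon^{-2})$ [11], but replaces the update (2).

**Lower bounds.** Cha, Lee and Yun [12] give lower bounds for arbitrary permutations on strongly convex problems. Drori and Shamir [13] give nonconvex lower bounds for SGD.

**Motivations.** Gradient descent needs only $\mathcal O(n\varepsilon^{-2})$ evaluations. To beat it in the worst case, RR must use $\alpha\gg1/(n\mathsf L)$. An epoch then no longer resembles a gradient step, and the decrease of $f$ from epoch to epoch, on which [1] rests, need not hold. A different descent property is required.

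### 1.2 Main Contributions

**Descent with large steps.** Suppose the accumulated gradient errors displace the iterates by at most $r$. Perturbed iterate analysis [14] charges this as a gradient error of size $\mathsf Lr$. Theorem 2.2 constructs a nearby trajectory for which the charge is only $\tilde{\mathcal O}(\rho r^2)$, for every $\alpha\le1/\mathsf L$.

**Stopping criterion.** Our test is triggered within the optimal number of steps, up to logarithms, and certifies stationarity (Theorem 3.3). With a small perturbation it also certifies near-nonnegative curvature (Theorem 3.4). An earlier arXiv version of [1] treats a perturbed variant of RR in the small-step regime.

**Optimality and separation.** Theorem 4.1 gives one instance that is hard for all orders and step sizes. The resulting picture, for $\log(1/\varepsilon)\lesssim n\le\varepsilon^{-2}$ and up to logarithms, is as follows.

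| Method | Gradient evaluations | At $n=\varepsilon^{-3/2}$ |
|---|---|---|
| RR, previous bound [1–3] | $\mathcal O(n\varepsilon^{-2}+\sqrt n\varepsilon^{-3})$ | $\varepsilon^{-15/4}$ |
| Gradient descent | $\Omega(n\varepsilon^{-2})$ | $\varepsilon^{-14/4}$ |
| Constant-step SGD, any averaging | $\Omega(\varepsilon^{-7/2})$ | $\varepsilon^{-14/4}$ |
| **RR, this paper** | $\mathcal O(\varepsilon^{-3}+\sqrt n\varepsilon^{-5/2})$ | $\varepsilon^{-13/4}$ |
| **Any order and step sizes** | $\Omega(\varepsilon^{-3}+\sqrt n\varepsilon^{-5/2})$ | $\varepsilon^{-13/4}$ |

## 2 Approximate Descent Property for Large Step Sizes

**Assumption 2.1.** *The function $f$ is bounded below by $\bar f$. Each $f_i$ has an $\mathsf L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, with $\mathsf L,\rho>0$. For some $\mathsf A,\mathsf B\ge0$ and all $x$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\mathsf A(f(x)-\bar f)+\mathsf B. \tag{3}$$

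Condition (3) is automatic when the $f_i$ are bounded below [15]. Thus Lipschitz Hessians are the only addition to the setting of [1].

We say the problem has *feature dimension $p$* if
$$f_i(x)=h(x)+\varphi_i(P_ix),$$
where $P_i\in\mathbb R^{p\times d}$ has orthonormal rows and $\nabla\varphi_i$ is $\mathsf L$-Lipschitz. One can always take $p=d$. For nonconvex losses of linear predictors with a common regularizer, $p=1$ in every dimension.

The next result involves no randomness. It distinguishes errors $u_{k+1}-u_k$ with bounded partial sums from arbitrary errors $b_k$.

**Theorem 2.2.** *Let $f$ have an $\mathsf L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $0<\alpha\le1/\mathsf L$, $r>0$ and $N\ge1$. Suppose that*
$$x_{k+1}=x_k-\alpha\big(\nabla f(x_k)+b_k\big)-(u_{k+1}-u_k),\qquad0\le k<N, \tag{4}$$
*with $\|u_k\|\le r$ and $\|x_{k+1}-x_k\|\le r$ throughout. Put $\hat r=r(3+2\log N)$. Then there are points $y_0,\dots,y_N$ with $\|y_k-x_k\|\le\hat r$ and*
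$$f(y_N)+\frac1{8\alpha}\sum_{k<N}\|y_{k+1}-y_k\|^2\le f(y_0)+3\alpha\sum_{k<N}\|b_k\|^2+2028\,\alpha N\rho^2\hat r^4. \tag{5}$$

*Proof.* **Step 1: a fixed Hessian.** For every symmetric $H$ with $\|H\|\le\mathsf L$, we construct $w_0,\dots,w_N$ with
$$w_{k+1}=(I-\alpha H)w_k+u_{k+1}-u_k,\qquad\|w_k\|\le\hat r. \tag{6}$$
Let $M=I-\alpha H$. Let $\Pi_+$ and $\Pi_-$ project onto the nonnegative and negative eigenspaces of $H$. Define
$$w_k=u_k-\sum_{j=0}^{k-1}M^{k-1-j}\alpha H\Pi_+u_j+\sum_{j=k}^{N-1}M^{k-1-j}\alpha H\Pi_-u_j,$$
where negative powers are taken on the range of $\Pi_-$. This is the classical Lyapunov–Perron formula; see [16] for its use in asymptotic saddle avoidance.

Substitution verifies the recursion. For $i\ge1$ and $t\in[0,1]$ we have $t(1-t)^{i-1}\le1/i$ and $t(1+t)^{-i}\le1/i$. Each sum therefore has norm at most $r(1+\log N)$, which proves (6).

**Step 2: gluing.** Put $t_0=0$. As long as it exists, let $t_{j+1}$ be the first $k\in(t_j,N]$ with $\|x_k-x_{t_j}\|\ge12\hat r$. Let $t_J$ be the last time so defined, and write $T_j=t_{j+1}-t_j$. Let $w^j$ solve (6) for $H_j=\nabla^2f(x_{t_j})$. Set
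$$w_k=(1-\theta_k)w^j_k+\theta_kw^{j+1}_k,\qquad\theta_k=\frac{k-t_j}{T_j},\qquad t_j\le k\le t_{j+1},$$
and $w_k=w_k^J$ for $k\ge t_J$. Define $y_k=x_k+w_k$, so that $\|y_k-x_k\|\le\hat r$.

For $t_j\le k<t_{j+1}$, equation (6) gives
$$w_{k+1}-w_k=u_{k+1}-u_k-\alpha\big[(1-\theta_k)H_jw_k^j+\theta_kH_{j+1}w_k^{j+1}\big]+\frac{w^{j+1}_{k+1}-w^j_{k+1}}{T_j}.$$
Both $x_{t_j}$ and $x_{t_{j+1}}$ lie within $25\hat r$ of $x_k$. Hence the bracket is within $25\rho\hat r^2$ of $\nabla^2f(x_k)w_k$, which is within $\rho\hat r^2/2$ of $\nabla f(y_k)-\nabla f(x_k)$. Adding (4), we obtain
$$y_{k+1}=y_k-\alpha\big(\nabla f(y_k)+b_k+e_k\big),\qquad\|e_k\|\le26\rho\hat r^2+\frac{2\hat r}{\alpha T_j}. \tag{7}$$
For $k\ge t_J$, the same holds without the last term.

**Step 3: descent.** Write $d_k=y_{k+1}-y_k$. Smoothness and (7) give
$$f(y_{k+1})-f(y_k)\le-\frac{\|d_k\|^2}{2\alpha}-\langle b_k+e_k,d_k\rangle\le-\frac{\|d_k\|^2}{4\alpha}+\alpha\|b_k+e_k\|^2.$$
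Moreover,
$$\|b_k+e_k\|^2\le3\|b_k\|^2+2028\rho^2\hat r^4+\frac{12\hat r^2}{\alpha^2T_j^2}.$$
After multiplication by $\alpha$, the last term contributes $12\hat r^2/(\alpha T_j)$ over the $j$-th segment. On that segment $y$ moves by at least $10\hat r$. By Cauchy–Schwarz,
$$\frac1{8\alpha}\sum_{t_j\le k<t_{j+1}}\|d_k\|^2\ge\frac{100\hat r^2}{8\alpha T_j}>\frac{12\hat r^2}{\alpha T_j}.$$
So half of the descent pays for the gluing. Summing over $k$ proves (5). ∎

## 3 Stopping Criterion and High Probability Guarantees

### 3.1 Random Reshuffling with a Block Stopping Criterion

Algorithm 1 accumulates gradients over a *block* of at most $W$ steps, where $W$ is a multiple of $n$. It stops if the accumulator stays small during the whole block.

**Algorithm 1: RR with a block stopping criterion**

```
Input: x_0, step size α, block length W, accuracy ε.  Set k = 0.
1. Start a block: set g = 0 and start a new epoch.
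2. Repeat W times:
     take the next index i_k (start a new epoch if none is left);
     G = ∇f_{i_k}(x_k) + ζ_k;
     x_{k+1} = x_k − αG;   g = g + G/W;   k = k + 1;
     if ‖g‖ > ε/2, the block fails:
        Option I:  finish the current epoch by steps (2), then go to 1;
        Option II: discard the rest of the epoch and go to 1.
3. The block passes. Return x̄ = (x_{k−W} + ... + x_{k−1})/W.
```

By default $\zeta_k=0$. Option I then produces exactly the iterates of RR. In the *perturbed version*, $\zeta_k$ is drawn independently and uniformly from the ball of radius $\varepsilon$ at the first step of each block, and is zero otherwise. Sections 3.2 and 3.3 cover both versions.

Fix $\delta\in(0,1)$ and $\Delta>0$ with $\Delta\ge f(x_0)-\bar f$. Put
$$\sigma^2=12(\mathsf A+2\mathsf L)\Delta+4\mathsf B,\qquad p_*=\begin{cases}\min\{p,n\}&\text{under Option I},\\1&\text{under Option II}.\end{cases}$$
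Throughout this section, Assumption 2.1 holds and $0<\varepsilon\le\min\{\sqrt{\mathsf L\Delta},\sigma/\sqrt n\}$. For a sufficiently small absolute constant $\eta>0$, set
$$R=\eta\min\Big\{\sqrt{\frac\varepsilon\rho},\ \frac{\sqrt n\,\varepsilon}{\mathsf L\ell},\ \sqrt{\frac\Delta{\mathsf Lp_*}}\Big\},\qquad W=n\Big\lceil\frac{\sigma\ell^2}{\eta\sqrt n\,\varepsilon}\Big\rceil,\qquad\alpha=\frac{2R}{W\varepsilon}. \tag{8}$$
Here $\ell$ is any number satisfying
$$\ell\ge\log\frac{20d\bar N^3}{\delta^2},\qquad\text{where}\quad\bar N=W+\Big\lceil\frac{800\Delta}{\alpha\varepsilon^2}\Big\rceil. \tag{9}$$
Since $\bar N$ grows at most like $\ell^3$, one can take $\ell$ logarithmic in $d$, $n$, $1/\varepsilon$, $1/\delta$ and the problem constants.

The test $\|g\|\le\varepsilon/2$ says exactly that the current iterate lies within $R$ of the first iterate of its block. The ceiling in (8) costs at most a factor of two, and $\mathsf LR\le\eta\sigma/\sqrt{p_*}$. Consequently,
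$$\begin{gathered}\alpha\sqrt n\sigma\ell^2\le2\eta R,\qquad\alpha\mathsf L\sqrt{np_*}\,\ell^2\le2\eta^2,\qquad\mathsf L^2R^2W\le2\eta n\sigma^2\ell,\\R\varepsilon\le\eta\Delta,\qquad\mathsf LR^2\le\eta^2\Delta.\end{gathered} \tag{10}$$
Below, $C$ denotes absolute constants that do not depend on $\eta$.

### 3.2 Concentration Property

We use four known facts.

**(F1)** [17, Theorem 1]. Let $X_1,\dots,X_n$ be symmetric $m\times m$ matrices with $\sum X_i=0$, $\|X_i\|\le a$ and $\|\frac1n\sum X_i^2\|\le v$. Let $Q$ be a uniform subset of size $q$. With probability at least $1-2me^{-\ell}$,
$$\Big\|\sum_{i\in Q}X_i\Big\|\le\max\{2\sqrt{qv\ell},\,2a\ell\}.$$
Together with the trivial bound $qa$, this also gives the bound $2a\sqrt{q\ell}$. Vectors in $\mathbb R^d$ are covered by symmetric dilation, with $m=d+1$.

**(F2)** [18, Theorem 4], in the vector form of [17]. The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement.

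**(F3)** [19, Theorem 3.4]. Suppose a Euclidean martingale starts at zero, has increments bounded by $a$, and has conditional second moments summing to at most $V$. With probability at least $1-2e^{-\ell}$, its norm never exceeds $\sqrt{2V\ell}+2a\ell/3$.

**(F4)** [20, Theorem 3]. If $|\psi_j(t)-\psi_j(t')|\le\|\phi_j(t)-\phi_j(t')\|$ for all $t,t'$, then for independent uniform signs,
$$\mathbb E\sup_t\sum_j\epsilon_j\psi_j(t)\le\sqrt2\,\mathbb E\sup_t\sum_{j,l}\epsilon_{jl}\phi_j(t)_l.$$

Write $\xi_i=\nabla f_i-\nabla f$. At step $k$, let $\hat x_k$ be the first iterate of the current epoch and $Q_k$ the set of its unused indices. Put $q_k=|Q_k|$ and $D_k=\|x_k-\hat x_k\|$. Given the earlier indices and perturbations, $i_k$ is uniform on $Q_k$. Define
$$\mu_k=\frac1{q_k}\sum_{i\in Q_k}\big[\xi_i(x_k)-\xi_i(\hat x_k)\big],\qquad\nu_k=\xi_{i_k}(x_k)-\mu_k+\zeta_k.$$
Then
$$x_{k+1}=x_k-\alpha\big(\nabla f(x_k)+\mu_k+\nu_k\big). \tag{11}$$

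The function $s(x)=(\frac1n\sum_i\|\nabla f_i(x)\|^2)^{1/2}$ is $\mathsf L$-Lipschitz. By (3) and $\|\nabla f\|^2\le2\mathsf L(f-\bar f)$,
$$s(x)^2\le(\mathsf A+2\mathsf L)(f(x)-\bar f)+\mathsf B. \tag{12}$$
Let $\tau$ be the number of steps taken by Algorithm 1, and define the stopping time
$$N=\min\big\{\tau,\ \bar N,\ \inf\{k:s(x_k)>\sigma\}\big\}\ge1.$$
For $k<N$ we have
$$\|x_{k+1}-x_k\|\le2\alpha\sqrt n\sigma\le R. \tag{13}$$

**Lemma 3.1.** *With probability at least $1-\delta/2$, the following hold for all $k<N$.*

*(a) If the block containing step $k$ starts at $k_0$, then $\|\sum_{j=k_0}^k\nu_j\|\le11\sqrt n\sigma\ell$.*

*(b) If $D_k\le2R$, then $\|\mu_k\|\le8\mathsf LR\sqrt{\ell/q_k}+4\rho R^2$.*

*(c) If $D_k>2R$, then $\|\mu_k\|\le20\mathsf LD_k\sqrt{p_*\ell/q_k}$.*

*Proof.* We condition on the past at the start of the relevant epoch or block.

(a) Decompose $\nu_j=\xi_{i_j}(\hat x_j)+m_j+\zeta_j$. The first terms sum to zero over every complete epoch. Since $s(\hat x_j)\le\sigma$, (F1) with $a=\sqrt n\sigma$ and $v=\sigma^2$ bounds their partial sums by $2\sqrt n\sigma\ell$.

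Put $z_i=\nabla f_i(x_j)-\nabla f_i(\hat x_j)$. Then $m_j=z_{i_j}-q_j^{-1}\sum_{i\in Q_j}z_i$ is a martingale difference. For $j<N$ we have $\sum_i\|z_i\|^2\le4n\sigma^2$ and $\|z_i\|\le\mathsf LD_j$. Thus $\|m_j\|\le4\sqrt n\sigma$, and its conditional second moment is at most
$$\min\{\mathsf L^2D_j^2,\ 4n\sigma^2/q_j\}.$$
Up to and including the step at which the block fails, $D_j\le2R$. Any later steps of the block lie in a single epoch. By (10), the conditional second moments in a block sum to at most
$$4\mathsf L^2R^2W+4n\sigma^2(1+\log n)\le5n\sigma^2\ell.$$
By (F3), the martingale stopped at $N$ stays below $6\sqrt n\sigma\ell$. The perturbation contributes at most $\varepsilon\le\sigma$.

(b) Apply (F1) to $X_i=\nabla^2f_i(\hat x_k)-\nabla^2f(\hat x_k)$, for which $\|X_i\|\le2\mathsf L$. This gives $\|q_k^{-1}\sum_{i\in Q_k}X_i\|\le4\mathsf L\sqrt{\ell/q_k}$. Taylor's formula gives
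$$\|\xi_i(x_k)-\xi_i(\hat x_k)-X_i(x_k-\hat x_k)\|\le\rho D_k^2,$$
and (b) follows.

(c) This case arises only under Option I. If $p>n$, use $\|\mu_k\|\le2\mathsf LD_k$. Otherwise we use a uniform bound, following the Rademacher arguments of [21, 22].

Fix the epoch's first iterate $\hat x$, a size $q$, and a radius $D\in\{R,2R,\dots,nR\}$. For indices $I_1,\dots,I_q$, put
$$Z=\sup_{\|x-\hat x\|\le D}\Big\|\sum_{j=1}^q\big[\xi_{I_j}(x)-\xi_{I_j}(\hat x)\big]\Big\|.$$
This is the supremum, over $v,w$ in the unit ball, of the centered sum of the functions
$$\Gamma_i(v,w)=\big\langle\nabla\varphi_i(P_i\hat x+DP_iv)-\nabla\varphi_i(P_i\hat x),\,P_iw\big\rangle.$$
Each $\Gamma_i$ is bounded by $\mathsf LD$ and is $\sqrt2\mathsf LD$-Lipschitz in $(P_iv,P_iw)$. For independent uniform indices, symmetrization and (F4) give
$$\mathbb EZ\le8\mathsf LD\,\mathbb E\Big\|\sum_jP_{I_j}^\top\boldsymbol\epsilon_j\Big\|\le8\mathsf LD\sqrt{qp},$$
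where the $\boldsymbol\epsilon_j\in\{\pm1\}^p$ are independent uniform sign vectors. Changing one index changes $Z$ by at most $2\mathsf LD$. The bounded differences inequality therefore yields, for $\theta>0$,
$$\mathbb Ee^{\theta Z}\le\exp\big(8\theta\mathsf LD\sqrt{qp}+\theta^2q\mathsf L^2D^2/2\big).$$
Since $Z$ is a seminorm of the vector of index counts, (F2) transfers this bound to sampling without replacement. Hence $Z\le10\mathsf LD\sqrt{qp\ell}$ with probability at least $1-e^{-\ell}$. By (13), one of our radii lies in $[D_k,2D_k]$, and (c) follows.

At most $\bar N$ epochs and blocks start before $N$. A union bound over them, the subset sizes and the radii bounds the failure probability by $9dn^2\bar Ne^{-\ell}\le\delta/2$. ∎

### 3.3 The First-order Result

We first show that the criterion must be triggered.

**Proposition 3.2.** *On the event of Lemma 3.1, $\tau=N<\bar N$.*

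*Proof.* Split the steps $0,\dots,N-1$ into blocks. All blocks except possibly the last have failed. For a block starting at $k_0$, let $T$ be its length and $S_j=\sum_{k_0\le k<k_0+j}\nu_k$. In every block but the last, set
$$u_{k_0+j}=\alpha\Big(S_j-\frac jTS_T\Big),\qquad b_k=\mu_k+\frac{S_T}T.$$
In the last block, set $u_{k_0+j}=\alpha S_j$ and $b_k=\mu_k$. These definitions agree at the block boundaries, where $u$ vanishes.

Now (11) takes the form (4), with $r=22\alpha\sqrt n\sigma\ell$. By (9) and (10), $\alpha\mathsf L\le1$ and
$$\hat r\le r\ell\le44\eta R\le R/4.$$
Let $y$ be the sequence of Theorem 2.2. For a set $I$ of steps write $\mathcal E(I)=\sum_{k\in I}\|y_{k+1}-y_k\|^2$, and let $\mathcal E$ be the sum over all $k<N$.

In a failed block $I$ of length $T\le W$, the sequence $x$ moves farther than $R$ from its starting point. Hence $y$ moves at least $R/2$, and
$$\mathcal E(I)\ge\frac{R^2}{4T}\ge\frac{T\alpha^2\varepsilon^2}{16}. \tag{14}$$
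Summing over all blocks but the last, and using $\alpha W\varepsilon^2=2R\varepsilon\le2\Delta$, gives
$$N\le W+\frac{16\mathcal E}{\alpha^2\varepsilon^2},\qquad\alpha N\varepsilon^2\le\frac{16\mathcal E}\alpha+2\Delta. \tag{15}$$

We now bound the error terms in (5).

*Block corrections.* By (14), each corrected block satisfies
$$\alpha T\|S_T/T\|^2\le\frac{r^2}{4\alpha T}\le C\eta^2\frac{\mathcal E(I)}\alpha.$$

*Steps with $D_k\le2R$.* The quantity $1/q_k$ increases within an epoch. Its mean over any initial part of an epoch is therefore at most $(1+\log n)/n\le\ell/n$. By Lemma 3.1(b), these steps satisfy
$$\alpha\sum\|\mu_k\|^2\le C\alpha N\Big(\frac{\mathsf L^2R^2\ell^2}n+\rho^2R^4\Big)\le C\eta^2\alpha N\varepsilon^2.$$
The last term of (5) obeys the same bound.

*Steps with $D_k>2R$.* Let $I$ be the part of the current epoch before time $N$. Then $D_k\le2\hat r+\sqrt{n\mathcal E(I)}$, so $D_k^2\le4n\mathcal E(I)$. By Lemma 3.1(c) and (10), these steps satisfy
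$$\alpha\sum\|\mu_k\|^2\le C\alpha\mathsf L^2np_*\ell^2\mathcal E\le C\eta^4\frac{\mathcal E}\alpha.$$

By (15), the errors in (5) total at most $C\eta^2(\mathcal E/\alpha+\Delta)$. Also,
$$f(y_0)-\bar f\le\Delta+\sqrt{2\mathsf L\Delta}\,R+\mathsf LR^2/2\le2\Delta.$$
For small $\eta$ we conclude that
$$f(y_N)-\bar f+\frac{\mathcal E}{16\alpha}\le3\Delta.$$
Together with (15), this gives $N\le W+768\Delta/(\alpha\varepsilon^2)<\bar N$. Together with (12), it gives $s(y_N)\le\sigma/2$, and so $s(x_N)\le\sigma/2+\mathsf LR\le\sigma$. By the definition of $N$, we must have $N=\tau$. ∎

**Theorem 3.3.** *With probability at least $1-\delta/2$, Algorithm 1 returns a point with $\|\nabla f(\bar x)\|\le\varepsilon$ after at most*
$$\bar N=\tilde{\mathcal O}\left(\frac{\mathsf L\sigma\Delta}{\varepsilon^3}+\frac{\sqrt{n\rho}\,\sigma\Delta}{\varepsilon^{5/2}}+\frac{\sigma\sqrt{np_*\mathsf L\Delta}}{\varepsilon^2}\right) \tag{16}$$
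*steps. For fixed problem constants, this is $\tilde{\mathcal O}(\varepsilon^{-3}+\sqrt n\varepsilon^{-5/2})$ under Option II, and also under Option I when $\min\{p,n\}\le1/\varepsilon$.*

*Proof.* Since $\bar N=\mathcal O(W\Delta/(R\varepsilon))$, the count follows from Proposition 3.2 and (8).

In the passing block, $g$ is the average of $\nabla f(x_k)+\mu_k+\nu_k$, and every $D_k$ is at most $2R$. Lemma 3.1 and $\sum_{q\le n}q^{-1/2}\le2\sqrt n$ give
$$\Big\|\frac1W\sum_k\nabla f(x_k)\Big\|\le\frac\varepsilon2+\frac{11\sqrt n\sigma\ell}W+16\mathsf LR\sqrt{\frac\ell n}+4\rho R^2\le\frac\varepsilon2+31\eta\varepsilon.$$
Expand $\nabla f(x_k)$ around $\bar x$. The linear terms cancel, so
$$\Big\|\nabla f(\bar x)-\frac1W\sum_k\nabla f(x_k)\Big\|\le\frac\rho{2W}\sum_k\|x_k-\bar x\|^2\le\frac{\rho R^2}2\le\eta\varepsilon.$$
Taking $\eta\le1/64$ completes the proof. ∎

### 3.4 The Second-order Result

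A block that starts at a point of significant negative curvature is very unlikely to pass. The proof adapts the coupling idea of Jin et al. [23] to sampling without replacement.

**Theorem 3.4.** *For the perturbed version, with probability at least $1-\delta$, the conclusions of Theorem 3.3 hold and*
$$\lambda_{\min}(\nabla^2f(\bar x))\ge-5\ell\varepsilon/R.$$

*Proof.* Condition on the past at the start $a$ of a block, and number its steps from zero. Suppose $H=\nabla^2f(a)$ has least eigenvalue $-\gamma<-4\ell\varepsilon/R$, with unit eigenvector $v$. We show that the block passes with probability at most $\delta/(2\bar N)$. A union bound then proves the theorem, because $\|\nabla^2f(\bar x)-H\|\le\rho R\le\varepsilon/R$ in a passing block.

Let $\zeta$ be the block's perturbation. Obtain $\zeta'$ by keeping its component $\zeta_\perp$ orthogonal to $v$ and resampling its $v$-coordinate from the conditional law. Run two sequences $x,x'$ for $W$ steps, with these perturbations and the same permutations. Given $\zeta_\perp$ and the permutations, the runs are independent and identically distributed. By Jensen's inequality,
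$$\mathbb P(\text{pass})^2\le\mathbb P(\text{both pass}). \tag{17}$$

Put $t=\langle\zeta'-\zeta,v\rangle$. Given $\zeta_\perp$, both $v$-coordinates are uniform on an interval $[-\varsigma,\varsigma]$. If $V_d$ denotes the volume of the unit ball, then $\mathbb E[1/\varsigma]=2V_{d-1}/(\varepsilon V_d)\le d/\varepsilon$. Hence $|t|\ge\varepsilon e^{-\ell}$ except with probability $de^{-\ell}$.

Define
$$\beta=1+\alpha\gamma,\qquad M=\frac{I-\alpha H}\beta,\qquad\omega_k=\frac{x_k-x_k'}{\alpha t\beta^{k-1}}.$$
Then $\|M\|=1$, $Mv=v$ and $\omega_1=v$. Let $X_i=\nabla^2f_i(a)-H$. If both runs pass, there are matrices $E_j$ with $\|E_j\|\le\rho R$ such that
$$\omega_k=v-\frac\alpha\beta\sum_{j=1}^{k-1}M^{k-1-j}(X_{i_j}+E_j)\omega_j,\qquad k\le W. \tag{18}$$

Let $\bar X_j$ be the average of $X_i$ over $Q_j$. By (F1), $\|\bar X_j\|\le4\mathsf L\sqrt{\ell/q_j}$ for all $j<W$, except with probability $2dWe^{-\ell}$. For fixed $k$, the vectors
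$$M^{k-1-j}(X_{i_j}-\bar X_j)\,\omega_j\,\mathbf 1\{\|\omega_j\|\le2\},\qquad1\le j<k,$$
are martingale differences bounded by $4\mathsf L$. By (F3) and $W\ge\ell$, their sum has norm at most $9\mathsf L\sqrt{W\ell}$ for every $k\le W$, except with probability $2We^{-\ell}$.

Suppose none of these exceptions occurs and both runs pass. Induction in (18), using $W\ge n$, gives
$$\|\omega_k-v\|\le\alpha W\big(2\rho R+25\mathsf L\sqrt{\ell/n}\big)\le4\eta^2+50\eta\le\tfrac12.$$
Therefore
$$\alpha W\varepsilon=2R\ge\|x_W-x_W'\|\ge\tfrac12\alpha\varepsilon e^{-\ell}\beta^{W-1},$$
so $\beta^{W-1}\le2We^\ell\le e^{2\ell}$. But $\beta^{W-1}\ge e^{\alpha\gamma W/4}>e^{2\ell}$, a contradiction.

Thus $\mathbb P(\text{both pass})\le5dWe^{-\ell}\le\delta^2/(4\bar N^2)$, and (17) finishes the proof. ∎

**Remark.**

- If $n\ge\tilde\Omega(1/\varepsilon)$ and $p_*\le1/\varepsilon$, the curvature bound is $-\tilde{\mathcal O}(\sqrt\varepsilon)$. Reducing $\varepsilon$ by a polylogarithmic factor gives an $(\varepsilon,\sqrt{\rho\varepsilon})$-second-order stationary point in $\tilde{\mathcal O}(\sqrt n\varepsilon^{-5/2})$ steps.
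- In this regime $\alpha=\tilde\Theta(\sqrt{\varepsilon/n})$. This exceeds the classical limit $1/(n\mathsf L)$ by a factor $\tilde\Theta(\sqrt{n\varepsilon})$.

## 4 Lower Bound for All Orders and Step Sizes

Consider any sequence
$$x_0=0,\qquad x_{k+1}=x_k-\alpha_k\big(\nabla f_{i_k}(x_k)+\zeta_k\big),\qquad0\le\alpha_k\le1/\mathsf L,\quad\|\zeta_k\|\le\varepsilon. \tag{19}$$
The indices need not form permutations, and all choices may depend on the entire problem. We say the sequence *succeeds by time $N$* if the convex hull of $x_0,\dots,x_N$ contains an $\varepsilon$-stationary point.

**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ and $C_*\ge1500$ with the following property. For every $n\ge2$ and $\varepsilon\le\varepsilon_0$, there is an instance with $d=n+3$ and $p=3$, satisfying Assumption 2.1 with $\mathsf A=0$, $\mathsf L=\rho=\mathsf B=C_*$ and $f(0)-\bar f\le C_*$, such that:*

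*(a) Every sequence (19) that succeeds by time $N$ has*
$$N\ge c\big(\varepsilon^{-3}+\min\{\sqrt n\,\varepsilon^{-5/2},\,\varepsilon^{-7/2}\}\big).$$

*(b) If $n\ge C_*\log(1/\varepsilon)$, the indices are independent and uniform, and the step size is constant, then with probability at least $1-\varepsilon$ success requires $N\ge c\varepsilon^{-7/2}$.*

*(c) Gradient descent from $0$ with steps at most $1/\mathsf L$ needs $cn\varepsilon^{-2}$ component gradients to succeed.*

The instance contains two long slopes, each crossed by many barriers. The first kind uses the second-order drift of discrete steps, known for RR from [24]. The second uses the fact that nearly orthogonal errors cannot cancel before about $n$ samples have been seen.

### 4.1 The Instance

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\kappa=1/20$ and $\lambda=\sqrt\varepsilon$. Define
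$$\phi(u)=-2\varepsilon\int_0^u\big(1-\chi(t-1/\varepsilon)\big)dt,\qquad\psi(v)=\frac{v^2}{1+v^2},\qquad\Theta(u)=\int_0^u\frac{dt}{1-\kappa\sin t}.$$
Write $x=(u,v,z,y)\in\mathbb R^3\times\mathbb R^n$, and set
$$\begin{aligned}F(u,v)&=\phi(u)+(1+\sin u)\psi(v)+\sqrt{1+v^2},\\\Xi(u,v)&=\Theta(u+v)-\Theta(u-v),\\G(z,y)&=\phi(z)+\lambda^3\Big[2\sqrt{1+\|y/\lambda\|^2}+30\big(1+\sin(z/\lambda)\big)\chi\big(\|y/\lambda\|-1\big)\Big].\end{aligned}$$
Choose numbers $c_i$ with $1\le|c_i|\le2$ and $\sum c_i=0$. Let $a_i=e_i-\mathbf 1/n\in\mathbb R^n$. The components are
$$f_i(x)=F(u,v)+G(z,y)+c_i\Xi(u,v)+\langle a_i,y\rangle.$$

Then $f=F+G$ and $f(0)-\inf f\le5$. The gradient errors and all second and third derivatives are bounded by absolute constants. The part that varies with $i$ involves only $u$, $v$ and $\langle a_i,y\rangle$, so $p=3$. Also $\|\nabla G\|+\varepsilon\le C_0\varepsilon$ for an absolute constant $C_0$.

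**Every $\varepsilon$-stationary point has $u>1/\varepsilon$ and $z>1/\varepsilon$.** Indeed, the two terms of $\partial_vF$ have the same sign, and
$$\sqrt\psi\le|\partial_vF|\le5\sqrt\psi. \tag{20}$$
If $u\le1/\varepsilon$ and $|\partial_vF|\le\varepsilon$, then $\partial_uF\le-2\varepsilon+\varepsilon^2<-\varepsilon$. Next let $z\le1/\varepsilon$. If $\|y\|\le\lambda$, then $\partial_zG=-2\varepsilon$. If $\|y\|>\lambda$, both terms of $\nabla_yG$ are nonnegative multiples of $y$, and $\|\nabla_yG\|\ge\sqrt2\varepsilon$.

A successful sequence must therefore carry both $u$ and $z$ across $[0,1/\varepsilon]$. Consider a closed interval in $(0,1/\varepsilon)$, called a *band*. Its *crossing* is the run of consecutive steps starting inside the band that ends at the first iterate above the band. Along a crossing, the coordinate increases by at least the width of the band minus one step length. Disjoint bands have disjoint crossings.

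### 4.2 Two Crossing Estimates

Throughout, $\alpha_k\le10^{-3}$ and $\varepsilon$ is sufficiently small.

**Lemma 4.2.** *Reaching $u>1/\varepsilon$ takes $\Omega(\varepsilon^{-3})$ steps.*

*Proof.* Let $U(u,v)=u+\kappa\cos u\cos v$. We have
$$\begin{aligned}\nabla U&=\tfrac12\big(1-\kappa\sin(u+v)\big)(1,1)+\tfrac12\big(1-\kappa\sin(u-v)\big)(1,-1),\\\nabla\Xi&=\Theta'(u+v)(1,1)-\Theta'(u-v)(1,-1).\end{aligned}$$
Hence $\langle\nabla U,\nabla\Xi\rangle=0$, so the choice of sample has no first-order effect on $U$. Moreover, $\|\nabla U\|\le1.05$ and $1.9\le\|\nabla\Xi\|\le2.2$. The eigenvalues of $\nabla^2U$ are $-\kappa\cos(u\pm v)$.

Consider a step starting in a band $|u-2\pi j|\le1/2$. Let $g=\nabla F+c_i\nabla\Xi+\zeta$ be its gradient in the $(u,v)$-plane. By (20) and $|\sin v|\le\sqrt{2\psi}$,
$$\langle\nabla U,g\rangle\ge\big(0.95\cos\tfrac12-5\sqrt2\kappa\big)\psi-4\varepsilon\ge0.4\psi-4\varepsilon.$$
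Also $\|\nabla F\|\le2\varepsilon+6\sqrt\psi$, so $\|g\|\le11$.

If $|v|\le0.1$, then $\|g\|\ge1$ and $\nabla^2U\preceq-\frac\kappa2I$ along the step. Taylor's formula bounds the increase of $U$ by
$$4\alpha_k\varepsilon-\alpha_k^2/80\le320\varepsilon^2.$$
If $|v|>0.1$, then $\psi\ge1/101$, and the increase is at most
$$\alpha_k\Big(4\varepsilon-\frac{0.4}{101}+\frac{121}{40}\alpha_k\Big)\le0.$$
A crossing increases $u$ by at least $0.9$, and hence $U$ by at least $0.8$. It therefore takes $\Omega(\varepsilon^{-2})$ steps. There are $\Omega(1/\varepsilon)$ bands. ∎

**Lemma 4.3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1\le m\le c_0\varepsilon^{-2}$ be an integer. Suppose that every interval $I$ of at most $m$ steps satisfies*
$$\Big\|\sum_{k\in I}\alpha_ka_{i_k}\Big\|\ge\frac1{9\sqrt m}\sum_{k\in I}\alpha_k. \tag{21}$$
*Then reaching $z>1/\varepsilon$ takes $\Omega(\sqrt m\,\varepsilon^{-5/2})$ steps.*

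*Proof.* Since $1/\sqrt2\le\|a_i\|\le1$, we have $\alpha_k/2\le\|y_{k+1}-y_k\|\le2\alpha_k$. Define
$$\vartheta(y)=\min\{1,(\|y\|-2\lambda)_+\},\qquad\Lambda=z-6\varepsilon\vartheta(y).$$
Consider a step starting in a band $|z/\lambda-2\pi j|\le1$, where $\cos(z/\lambda)\ge1/2$. Call the step *free* if $\|y_k\|\le2\lambda$.

If the step is not free, $z$ decreases by at least $12\varepsilon\alpha_k$ and $\vartheta$ decreases by at most $2\alpha_k$. So $\Lambda$ does not increase.

If the step is free, $z$ increases by at most $3\varepsilon\alpha_k$ and $\vartheta$ increases by at least $(\alpha_k/2-4\lambda)_+$. So $\Lambda$ increases by at most $3\varepsilon\min\{\alpha_k,8\lambda\}$.

Take at most $m$ consecutive steps of a crossing. If any are free, let $k'\le k''$ be the first and last free ones. By (21), for small $c_0$,
$$4\lambda\ge\|y_{k''}-y_{k'}\|\ge\Big(\frac1{9\sqrt m}-C_0\varepsilon\Big)\sum_{k'\le k<k''}\alpha_k\ge\frac1{18\sqrt m}\sum_{k'\le k<k''}\alpha_k.$$
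These steps therefore increase $\Lambda$ by at most $3\varepsilon(72\lambda\sqrt m+8\lambda)\le240\varepsilon\lambda\sqrt m$.

A crossing increases $\Lambda$ by at least $2\lambda-(C_0+6)\varepsilon\ge\lambda$. For small $c_0$, its length $T$ thus satisfies
$$\lceil T/m\rceil\ge\frac1{240\varepsilon\sqrt m}\ge2.$$
Hence $T\ge\sqrt m/(480\varepsilon)$. There are $\Omega(\varepsilon^{-3/2})$ bands. ∎

### 4.3 Proof of Theorem 4.1

(a) Take $m=\lfloor\min\{n/2,c_0\varepsilon^{-2}\}\rfloor$. For an interval $I$ of at most $m$ steps, the vector $w=\sum_{k\in I}\alpha_ke_{i_k}$ is nonnegative and has at most $m$ nonzero entries. With $S=\sum_{k\in I}\alpha_k$,
$$\Big\|\sum_{k\in I}\alpha_ka_{i_k}\Big\|^2=\|w\|^2-\frac{S^2}n\ge S^2\Big(\frac1m-\frac1n\Big)\ge\frac{S^2}{2m}.$$
So (21) always holds, and Lemmas 4.2 and 4.3 give (a).

(b) Take $m=\lfloor c_0\varepsilon^{-2}\rfloor$. Consider an interval of $j\le m$ steps in which index $i$ occurs $N_i$ times. With a constant step size, (21) follows from
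$$\sum_i(N_i-j/n)^2\ge j/80. \tag{22}$$
For $j\le n/2$, the left side is at least $j-j^2/n\ge j/2$.

For $j>n/2$, first take independent Poisson variables $N_i$ with mean $\mu=j/n>1/2$. Their fourth central moment is $3\mu^2+\mu\le5\mu^2$. The Paley–Zygmund inequality gives $\mathbb P((N_i-\mu)^2\ge\mu/2)\ge1/20$. By Chernoff's bound, at least $n/40$ indices have this property, except with probability $e^{-n/160}$. In that case (22) holds.

Conditioning on $\sum_iN_i=j$, an event of probability at least $1/(e\sqrt j)$, recovers the actual counts. A union bound shows that (22) holds for all such intervals among the first $\varepsilon^{-4}$ steps, except with probability $e\,\varepsilon^{-7}e^{-n/160}\le\varepsilon$. Apply Lemma 4.3 to these steps.

(c) Gradient descent keeps $v=0$, so each iteration increases $u$ by at most $2\varepsilon$. It needs $\Omega(\varepsilon^{-2})$ iterations, each costing $n$ component gradients. ∎

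Algorithm 1 is of the form (19) and returns a convex combination of its iterates. Theorems 3.3 and 4.1 therefore combine as follows.

**Corollary 4.4.** *Fix the problem constants as in Theorem 4.1, and let $2\le n\le\varepsilon^{-2}$. Up to logarithmic factors in $d$, $1/\varepsilon$ and $1/\delta$, the best worst-case complexity among all methods (19) with averaged output is*
$$\varepsilon^{-3}+\sqrt n\,\varepsilon^{-5/2}.$$
*Constant-step RR with Option II attains it. Unmodified constant-step RR attains it on the problems of feature dimension at most $1/\varepsilon$, where the same lower bound holds.*

**Remark.**

- For $n>\varepsilon^{-2}$, Theorem 4.1(a) gives $\Omega(\varepsilon^{-7/2})$ on an instance with bounded noise. This matches the SGD rate of [10].
- The optimality statement concerns single-sample updates (19). It does not cover minibatching, momentum or variance reduction.
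- We do not determine whether the last term of (16) is necessary for unmodified RR when $\min\{p,n\}\gg1/\varepsilon$.
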